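# Logarithmic Mixing of Randomized Time Riemannian Manifold Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized time Riemannian manifold Hamiltonian Monte Carlo (RT-RMHMC) samples a distribution on a manifold by following Hamiltonian trajectories of exponentially distributed duration. Whalley, Paulin and Leimkuhler (arXiv:2206.04554) proved that it preserves the target when the manifold is compact. We show that its relative entropy decays exponentially, at an explicit rate, on every compact connected manifold, and we give extensions to complete manifolds. From an arbitrary starting point, upper bounds on the curvature enter the mixing time only through a logarithm. In particular, if the sectional curvatures lie in $[\Lambda_0,\Lambda_1]$ with $\Lambda_0>0$, the uniform distribution is reached to fixed relative Wasserstein accuracy after $O(1+\log(\Lambda_1/\Lambda_0))$ trajectories, in every dimension. The bound of Mangoubi and Smith for the geodesic walk is linear in $\Lambda_1/\Lambda_0$. We also show that the dependence of our rate on negative curvature and on the refreshment rate is sharp up to a logarithm.

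## 1 Introduction and Motivation

Distributions on spheres, rotation groups and other curved spaces occur in directional statistics and in constrained molecular models. Whalley, Paulin and Leimkuhler [1] introduced RT-RMHMC for such targets, adapting the Euclidean method of Bou-Rabee and Sanz-Serna [2]. Their main result on the continuous time process is invariance of the target on a compact manifold. They left open the non-compact case, geometric ergodicity, and mixing times in positive curvature.

Eberle and Lörler [3] have since proved exponential convergence in $L^2$ on complete manifolds. They assume a Poincaré inequality, a lower bound on the Bakry–Émery tensor and discrete spectrum. If the initial density is bounded by $e^L$, an $L^2$ estimate gives a mixing time linear in $L$, and $L$ is typically at least of the order of the dimension. Such an estimate does not cover a start from a point.

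Entropy estimates reduce $L$ to $\log L$. In Euclidean space, Lu [4] obtained the sharp entropy decay rate for kinetic Langevin dynamics. Monmarché and Wang [5] and Mitra, Srinivasan, Wang and Wibisono [6] did so for randomized HMC, when the non-convexity of the potential is smaller than the log-Sobolev or Talagrand constant. For kinetic Langevin dynamics on compact manifolds, see Villani [8].

The mixing bounds closest to ours on curved spaces concern short trajectories, and depend polynomially on upper curvature bounds. Mangoubi and Smith [9] showed that a geodesic walk mixes in Wasserstein distance in $\tilde O(\Lambda_1/\Lambda_0)$ steps when $0<\Lambda_0\le\sec\le\Lambda_1$. The recent paper [10] obtains $\tilde O(\max\{\|R\|,\|\nabla R\|^{2/3}\}/\Lambda_0)$ steps, where $R$ is the curvature tensor. See also Lee and Vempala [11].

Here we prove entropy decay for RT-RMHMC using only lower bounds on curvature (Theorem 2). We deduce mixing bounds from every starting point that are logarithmic in the upper bounds (Theorems 3 and 4), and a bound for non-compact manifolds with negative curvature (Theorem 5).

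The idea of differentiating a squared Wasserstein distance twice along the dynamics comes from [4, 6], and Li and Lu [7] allow a general comparison measure. To use it on a manifold, where optimal maps need not be continuous, we combine it with Jacobian estimates of the kind developed in [12, 13]. Starting from a point requires a separate argument, because a single trajectory may cross many conjugate points.

Section 2 defines the process and Section 3 states the convergence results. Section 4 contains examples and a lower bound, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Algorithm

Let $(\mathcal M,g)$ be a smooth, complete, connected $d$-dimensional Riemannian manifold without boundary, with distance $\mathsf d$. Let $U\in C^2(\mathcal M)$ with $e^{-U}$ integrable. The target and its extension to $T\mathcal M$ are
$$\pi(dx)\propto e^{-U(x)}\,\mathrm{vol}(dx),\qquad \mu(dx\,dv)=\pi(dx)\,\psi_x(dv),$$
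where $\psi_x$ is the standard Gaussian measure on $T_x\mathcal M$. Let $\Phi_t$ be the flow of
$$\dot x=v,\qquad \nabla_t v=-\nabla U(x).$$
It conserves the energy $U(x)+|v|^2/2$ and the Liouville measure.

> **Algorithm 1 (RT-RMHMC [1]).** Fix $\lambda>0$ and a starting point $X_0$. For $j=1,2,\dots$:
> - draw $V_j\sim\psi_{X_{j-1}}$ and an independent exponential time $T_j$ of rate $\lambda$;
> - follow the flow from $(X_{j-1},V_j)$ for time $T_j$, and call the final position $X_j$.

Write $P$ for the kernel of the chain $(X_j)$. Concatenating the trajectories gives a Markov process on $T\mathcal M$, whose first velocity may also be prescribed. Invariance needs no compactness, as the following elementary statement records.

**Proposition 1 (Invariant measure).** *Started from $\mu$, the process is almost surely defined for all times and has law $\mu$ at each time. Moreover $\pi P=\pi$.*

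*Proof.* See Appendix A. ∎

## 3 Ergodicity

We write $\mathrm{Ent}$ for relative entropy with respect to $\pi$ or $\mu$, as appropriate, and $W_2$ for the quadratic Wasserstein distance on $\mathcal M$. The letters $c,C$ denote positive universal constants.

Let $R_v=R(\cdot,v)v$ be the Jacobi operator, and let $n_-(v)$ be the sum of the absolute values of its negative eigenvalues.

**Assumption 1.** There are $\kappa,K\ge0$ such that $\sec\ge-\kappa$ and
$$\nabla^2U(v,v)-2n_-(v)\ge-K|v|^2\qquad\text{for all }v\in T\mathcal M.$$

**Assumption 2.** There is $\rho>0$ such that every locally Lipschitz probability density $h$ satisfies
$$\mathrm{Ent}(h\pi)\le\frac1{2\rho}\int\frac{|\nabla h|^2}{h}\,d\pi .$$

Both assumptions hold for every $U\in C^2$ when $\mathcal M$ is compact. If $\sec\ge0$, Assumption 1 just says $\nabla^2U\ge-K$. In general it implies $\mathrm{Ric}+\nabla^2U\ge-K$, and it makes the flow complete (Appendix A). Assumption 2 holds if $\mathrm{Ric}+\nabla^2U\ge\rho$ [16].

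For a length $D$, define
$$\Theta=\frac{\lambda^2+(3+4\sqrt\kappa\,D)(\rho+K)}{\rho}.\tag{1}$$
When $\kappa=0$, this does not depend on $D$.

**Theorem 2 (Entropy decay).** *Let Assumptions 1 and 2 hold. Suppose that $\kappa=0$, or that $\mathcal M$ is compact with diameter $D$. Then for every $\lambda>0$, every probability measure $\nu$ on $\mathcal M$ and every $n\ge0$,*
$$\mathrm{Ent}(\nu P^n)\le e^{1-n/\Theta}\,\mathrm{Ent}(\nu).$$
*The law $\mu_t$ of the continuous time process satisfies, for every initial law $\mu_0$,*
$$\mathrm{Ent}(\mu_t)\le e^{1-\lambda t/(1+\Theta)}\,\mathrm{Ent}(\mu_0).$$

*Proof.* See Appendices B and C. ∎

For $\kappa=0$ and $\lambda^2=\rho+K$, the continuous time rate is at least $\rho/(5\sqrt{\rho+K})$. No smallness of $K$ is required.

**Theorem 3 (Mixing from every point).** *Let $\mathcal M$ be compact with diameter $D$, and let $U\in C^3$. Choose $\ell>0$, at most the injectivity radius, such that in operator norm*
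$$|R|\le\ell^{-2},\qquad|\nabla R|\le\ell^{-3},\qquad|\nabla^jU|\le\ell^{-j}\quad(j=1,2,3).$$
*Put $N=d+D/\ell+\lambda\ell+(\lambda\ell)^{-1}$. For $\varepsilon\in(0,1)$,*
$$\sup_{x\in\mathcal M}\|\delta_xP^n-\pi\|_{\rm TV}\le\varepsilon\qquad\text{whenever}\qquad n\ge C\,\Theta\log(N/\varepsilon).$$

**Theorem 4 (Positive curvature).** *Let $d\ge2$ and $U=0$. Suppose that $0\le\sec\le\Lambda_1$ and $\mathrm{Ric}\ge(d-1)\Lambda_0>0$. With $\lambda^2=(d-1)\Lambda_0$,*
$$\sup_{x\in\mathcal M}\sqrt{\Lambda_0}\;W_2(\delta_xP^n,\pi)\le C\,(\Lambda_1/\Lambda_0)^{1/4}\,e^{-n/10}.$$

*Proofs.* See Appendix D. ∎

Theorem 4 covers the setting $\Lambda_0\le\sec\le\Lambda_1$ of [9]. Each trajectory has mean length at most $\sqrt{2/\Lambda_0}$, so the total distance travelled is also logarithmic in $\Lambda_1/\Lambda_0$.

On a non-compact manifold with negative curvature, an effective diameter takes the place of $D$. A bound of a similar form appears in [15] for the Euclidean bouncy particle sampler.

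**Theorem 5 (Complete manifolds).** *Let Assumptions 1 and 2 hold, let $\nu\le e^L\pi$ with $L\ge1$, and let $\varepsilon\in(0,1)$. Fix $o\in\mathcal M$, put $m=\int\mathsf d(o,x)\,\pi(dx)$, and define $\Theta$ by (1) with*
$$D=2m+\frac4{\sqrt\rho}\left[L+\log\left(1+\frac{100(1+K/\rho)\sqrt{\kappa/\rho}}{\varepsilon}\right)\right]^{1/2}.$$
*Then $\mathrm{Ent}(\nu P^n)\le\varepsilon$ for all $n\ge\lceil2\Theta\rceil\lceil\log_2(2L/\varepsilon)\rceil$.*

*Proof.* See Appendix C. ∎

## 4 Test Examples

### 4.1 Spheres and rotation groups

The Bingham–von Mises–Fisher distribution on $S^d$ has potential $U(x)=-\xi^Tx-x^TAx$ with $A$ symmetric. Differentiating along great circles gives $\nabla^2U\ge-K$, where
$$K=|\xi|+2(\lambda_{\max}(A)-\lambda_{\min}(A)).$$
If $K\le(d-1)/2$, we can take $\rho=\lambda^2=(d-1)/2$. Then $\Theta\le7$ and $N$ is polynomial in $d$. Hence $O(\log(d/\varepsilon))$ trajectories suffice from any point.

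The group $SO(q)$, $q\ge3$, with the Frobenius metric has $\sec\ge0$ and $\mathrm{Ric}=(q-2)/4$. For $U(X)=-\operatorname{tr}(F^TX)$ we can take $K=\|F\|_{\rm op}$. If $K\le(q-2)/8$, the choice $\rho=\lambda^2=(q-2)/8$ gives $O(\log(q/\varepsilon))$ trajectories.

### 4.2 Convex hypersurfaces

Let $U=0$ on a compact manifold with $\sec\ge0$, such as the boundary of a smooth convex body. Then $\rho\ge c/D^2$ [17], so $\lambda=1/D$ gives $\Theta\le C$.

By the Bishop–Gromov inequality, the uniform law $\nu$ on a ball of radius $r\le D$ has entropy at most $d\log(D/r)$. Therefore
$$\mathrm{Ent}(\nu P^n)\le e^{1-cn}\,d\log(D/r).$$
This bound needs neither strict positivity of the curvature nor an upper bound on it.

### 4.3 Sharpness

Let $n_{1/2}$ be the least $n$ such that $\mathrm{Ent}(\nu P^n)\le\frac12\mathrm{Ent}(\nu)$ for all $\nu$. Theorem 2 gives $n_{1/2}\le\lceil2\Theta\rceil$.

**Proposition 6.** *For all large $d$ and all $1\le p\le\sqrt{(d-1)/2}$, there is a metric on $S^d$ with $\mathrm{Ric}\ge(d-1)/2$ and $D\le5$ for which $U=0$ satisfies Assumption 1 with $\kappa=p^2$ and $K=2p^2$, and*
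$$c\left(\frac p{\log d}+\frac{\lambda^2}d\right)\le n_{1/2}\le C\left(p+\frac{\lambda^2}d\right)\qquad\text{for all }\lambda>0.$$

*Proof.* See Appendix E. ∎

Thus the terms $\lambda^2/\rho$ and $\sqrt\kappa D$ in (1) are both needed, the second up to a logarithm. Negative curvature is known to obstruct acceleration in optimization in a similar way [18, 19].

## 5 Conclusion and Future Work

We have strengthened the invariance theorem of [1] to a quantitative convergence theorem, removed compactness, and answered the question in [1] about mixing in positive curvature.

The results concern the exact flow. We have not analysed the Metropolis-adjusted RATTLE discretization. We also do not know whether the product $\sqrt\kappa DK$ in (1) is necessary, or whether the dependence on $\Lambda_1$ in Theorem 4 can be removed.

## Appendix A Invariant measure

*Proof of Proposition 1.* Let $\tau(z)$ be the forward lifetime of the trajectory from $z$. On $\{\tau>s\}$ the map $\Phi_s$ is injective, and it carries $\mu$ to the restriction of $\mu$ to its image. Hence
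$$\int\!\!\int_0^{t\wedge\tau}|v_s|\,ds\,d\mu\le t\int|v|\,d\mu<\infty .$$
A path of finite length stays in a compact subset of $\mathcal M$, and conservation of energy then bounds its velocity. So $\tau=\infty$ almost everywhere, and $\Phi_t$ preserves $\mu$.

Refreshment also preserves $\mu$, and only finitely many refreshments occur in bounded time. Conditioning on their times proves both claims. ∎

Under Assumption 1 we have $\nabla^2U\ge-K$, so $-U$ grows at most quadratically in $\mathsf d(o,\cdot)$. Along a trajectory, the speed therefore grows at most linearly in $\mathsf d(o,\cdot)$. By Gronwall's lemma, every trajectory is then defined for all $t\in\mathbb R$.

## Appendix B A transport inequality along the flow

Assumptions 1 and 2 are in force in Appendices B and C. Fix $L\ge0$, and let $\mathcal P_L$ be the set of probability measures bounded by $e^L\pi$. Herbst's argument [16] shows that $m$ is finite and
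$$\pi(\mathsf d(o,\cdot)\ge m+s)\le e^{-\rho s^2/2}\qquad(s\ge0).\tag{2}$$
In particular $W_2$ is bounded on $\mathcal P_L$.

We treat two cases together, putting $b=1+2\sqrt\kappa D$ in both.

- **Case I.** Either $\kappa=0$, or $D$ is the finite diameter of $\mathcal M$. Set $\delta=0$.
- **Case II.** $D=2m+2s_0$ for some $s_0\ge0$. Set $\delta=23\sqrt{\kappa/\rho}\,e^{L-\rho s_0^2/4}$.

### B.1 Optimal maps

We use the following facts from [12, Proposition 4.1 and Theorem 4.2] and [20, Chapters 10 and 11].

Let $\nu=h\pi$ with $h$ bounded and positive, and let $\eta=\tilde h\pi$ have compact support. The optimal map from $\nu$ to $\eta$ is $S(x)=\exp_x(-\nabla\phi(x))$ for a locally semiconcave function $\phi$. For almost every $x$:

- $\phi$ has an Alexandrov Hessian $Q$ at $x$;
- the geodesic $\gamma(s)=\exp_x(-s\nabla\phi(x))$, $0\le s\le1$, is minimizing, and its endpoint $y=S(x)$ is not in the cut locus of $x$;
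- with $G=\nabla_x^2\,\mathsf d(x,y)^2/2$ and $E=(d\exp_x)_{-\nabla\phi(x)}$, the matrix $G-Q$ is positive definite and
$$h(x)e^{-U(x)}=\tilde h(y)e^{-U(y)}\det E\,\det(G-Q).\tag{3}$$

The statements in [12] assume that $\nu$ also has compact support. They apply here after restricting $\nu$ to balls, because $S$ is almost everywhere injective.

For a positive definite matrix $\Sigma$, put $\mathcal I(\Sigma)=\operatorname{tr}(\Sigma-I-\log\Sigma)\ge0$.

**Lemma 7.** *At such a point $x$, let $r=\mathsf d(x,y)$. For every $u\in T_x\mathcal M$ and every positive definite $\Sigma$,*
$$G(u,u)+\operatorname{tr}(Q\Sigma)-\langle\nabla U,\nabla\phi\rangle\le(1+2\sqrt\kappa\,r)\big(|u|^2+\mathcal I(\Sigma)\big)+\log\frac{\tilde h(y)}{h(x)}+\frac K2r^2 .$$

*Proof.* Work in a parallel orthonormal frame along $\gamma$. Write $R_s=R_{\dot\gamma(s)}$ and $n(s)=n_-(\dot\gamma(s))$.

The index lemma, applied to the fields $(1-s)\xi$, gives $G\le I-\int_0^1(1-s)^2R_s\,ds$. Hessian comparison gives $G\le(1+\sqrt\kappa r)I$. So the positive part $G_+$ of $G-I$ satisfies
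$$0\le G_+\le\sqrt\kappa\,r\,I,\qquad\operatorname{tr}G_+\le\int_0^1(1-s)^2n(s)\,ds.\tag{4}$$

Let $A''+R_sA=0$ with $A(0)=0$ and $A'(0)=I$, so that $E=A(1)$. The index lemma on $[0,s]$, applied to the fields $\tau\mapsto(\tau/s)\xi$, gives
$$A'(s)A(s)^{-1}\le s^{-1}I-\int_0^s(\tau/s)^2R_\tau\,d\tau.$$
Taking traces, $\frac d{ds}\log\det(A(s)/s)\le\int_0^s(\tau/s)^2n(\tau)\,d\tau$. Integration yields
$$\log\det E\le\int_0^1s(1-s)\,n(s)\,ds.\tag{5}$$

The eigenvalues of $(G-Q)\Sigma$ are positive, so
$$\operatorname{tr}((G-Q)\Sigma)\ge d+\log\det(G-Q)+\log\det\Sigma.$$
It follows that
$$\operatorname{tr}(Q\Sigma)\le\operatorname{tr}(G_+\Sigma)+\mathcal I(\Sigma)-\log\det(G-Q).$$
Since $2\log z\le z$ for $z>0$, we have $\Sigma\le2I+2(\Sigma-I-\log\Sigma)$. By (4),
$$\operatorname{tr}(G_+\Sigma)\le2\operatorname{tr}G_++2\sqrt\kappa\,r\,\mathcal I(\Sigma).$$
Therefore
$$G(u,u)+\operatorname{tr}(Q\Sigma)\le(1+2\sqrt\kappa\,r)\big(|u|^2+\mathcal I(\Sigma)\big)+2\operatorname{tr}G_+-\log\det(G-Q).$$

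By (3) and Taylor's formula along $\gamma$,
$$-\log\det(G-Q)-\langle\nabla U,\nabla\phi\rangle=\log\frac{\tilde h(y)}{h(x)}+\log\det E-\int_0^1(1-s)\nabla^2U(\dot\gamma,\dot\gamma)\,ds.$$
Add the last two displays, and use (4), (5) and $2(1-s)^2+s(1-s)\le2(1-s)$. The terms that remain to be bounded total at most
$$\int_0^1(1-s)\big(2n(s)-\nabla^2U(\dot\gamma,\dot\gamma)\big)\,ds\le\frac K2r^2.\qquad∎$$

### B.2 The averaged inequality

Let $k_\alpha(t)=\frac\alpha2e^{-\alpha|t|}$ for $t\in\mathbb R$.

**Proposition 8.** *Let $f\le e^L$ be a probability density with respect to $\mu$. Let $\nu_t$ be the position marginal of $(\Phi_t)_\#(f\mu)$. For $\eta\in\mathcal P_L$ and $\alpha>0$,*
$$\int_{\mathbb R}\Big[(1+2b)\mathrm{Ent}(\nu_t)+\frac{\alpha^2-K}2W_2^2(\nu_t,\eta)\Big]k_\alpha(t)\,dt\le2b\,\mathrm{Ent}(f\mu)+\mathrm{Ent}(\eta)+\frac{\alpha^2}2W_2^2(\nu_0,\eta)+\delta .$$

*Proof.* **Step 1: reduction.** All terms are continuous under $L^1$ convergence of uniformly bounded densities, and $\delta$ is continuous in $L$. We may therefore assume that $\eta$ has compact support, and that $f$ is $C^1$, positive, and constant outside a compact subset of $T\mathcal M$. The density $f\circ\Phi_{-t}$ has the same properties.

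**Step 2: moment equations.** Write $\nu_t=h_t\pi=\varrho_t\,\mathrm{vol}$. Consider the conditional law of the velocity at time $t$ given the position $x$. Let $u_t(x)$ be its mean, $\Sigma_t(x)$ its covariance, and $e_t(x)$ its entropy relative to $\psi_x$.

The fields $\varrho,u,\Sigma$ are $C^1$ in $(t,x)$. For bounded $t$, we have $u=0$ and $\Sigma=I$ outside a fixed compact set. The chain rule for entropy and the maximum entropy property of Gaussians give
$$\int e_t\,d\nu_t=\mathrm{Ent}(f\mu)-\mathrm{Ent}(\nu_t),\qquad|u|^2+\mathcal I(\Sigma)\le2e.\tag{6}$$

Differentiating $\mathbb E\,\chi(x_t)$ and $\mathbb E\langle Z(x_t),v_t\rangle$, for test functions $\chi$ and test vector fields $Z$, gives
$$\partial_t\varrho+\operatorname{div}(\varrho u)=0,\qquad a:=\partial_tu+\nabla_uu=-\nabla U-\varrho^{-1}\operatorname{div}(\varrho\Sigma).\tag{7}$$

**Step 3: the second derivative.** Put $w(t)=\frac12W_2^2(\nu_t,\eta)$. Fix $t$, and let $S,\phi,G,Q$ describe the optimal transport from $\nu_t$ to $\eta$. Let $\Xi_\tau$ be the flow of $u$ from time $t$ to time $t+\tau$. By (7) it carries $\nu_t$ to $\nu_{t+\tau}$, and its paths are $C^2$ with acceleration $a$. Thus
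$$w(t+\tau)\le\int q_x(\tau)\,\nu_t(dx),\qquad q_x(\tau)=\tfrac12\mathsf d(\Xi_\tau x,S(x))^2,$$
with equality at $\tau=0$.

On compact sets, the functions $\mathsf d(\cdot,y)^2$ with $y\in\operatorname{supp}\eta$ are uniformly Lipschitz and semiconcave. The quotients
$$\tau^{-2}\big(q_x(\tau)+q_x(-\tau)-2q_x(0)\big)$$
are therefore bounded above, uniformly in $x$ and locally uniformly in $t$. Hence the continuous function $w$ is locally semiconcave.

For almost every $x$, the point $S(x)$ is outside the cut locus of $x$, and the quotient converges to $G(u,u)+\langle\nabla\phi,a\rangle$. By Fatou's lemma, at almost every $t$,
$$w''(t)\le\int\big[G(u,u)+\langle\nabla\phi,a\rangle\big]\,d\nu_t.\tag{8}$$

Let $0\le\chi\le1$ be a smooth compactly supported function equal to $1$ on the supports of $u$ and $a$. The singular part of the distributional Hessian of $\phi$ is negative semidefinite. Integrating by parts with (7) therefore gives
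$$\int\langle\nabla\phi,a\rangle\,d\nu_t\le\int\chi\big[\operatorname{tr}(Q\Sigma)-\langle\nabla U,\nabla\phi\rangle\big]\,d\nu_t+\int\Sigma(\nabla\chi,\nabla\phi)\,d\nu_t .$$

Insert this in (8), and apply Lemma 7 and (6). Then let $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$, which is possible because $\mathcal M$ is complete. The last integral tends to zero, since $\Sigma$ is bounded and $|\nabla\phi|=r\in L^2(\nu_t)$. The upper bound from Lemma 7 is integrable, so we obtain
$$w''(t)\le2\int(1+2\sqrt\kappa\,r)\,e_t\,d\nu_t+\mathrm{Ent}(\eta)-\mathrm{Ent}(\nu_t)+Kw(t).\tag{9}$$

**Step 4: long transport distances.** We claim that
$$4\sqrt\kappa\int(r-D)_+\,e_t\,d\nu_t\le\delta.\tag{10}$$
In Case I the left side is zero.

In Case II, we have $0\le e_t\le L-\log h_t$. Since $z\log^2z<1$ on $(0,1)$, this gives
$$\|e_t\|_{L^2(\nu_t)}\le L+1\le2e^{L/2}.$$
Also $r\le\mathsf d(o,x)+\mathsf d(o,S(x))$, and both $\nu_t$ and $\eta$ lie in $\mathcal P_L$. By (2),
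$$\|(r-D)_+\|_{L^2(\nu_t)}\le2e^{L/2}\|(\mathsf d(o,\cdot)-m-s_0)_+\|_{L^2(\pi)}\le2e^{L/2}\sqrt{2/\rho}\;e^{-\rho s_0^2/4}.$$
The Cauchy–Schwarz inequality and $16\sqrt2<23$ prove (10).

**Step 5: averaging.** By (6), (9) and (10),
$$w''\le Kw+\mathrm{Ent}(\eta)+2b\,\mathrm{Ent}(f\mu)-(1+2b)\mathrm{Ent}(\nu_t)+\delta$$
almost everywhere. Since $w$ is semiconcave, this also holds in the sense of distributions. Both $w$ and the right side are bounded and continuous, so after mollifying we may integrate against $k_\alpha$. The identity $k_\alpha''=\alpha^2(k_\alpha-\delta_0)$ turns the left side into $\alpha^2\big(\int wk_\alpha-w(0)\big)$. Rearranging proves the proposition. ∎

## Appendix C Proofs of Theorems 2 and 5

Assume for now that $K>0$. For $\nu\in\mathcal P_L$, define the Moreau envelope
$$\Psi(\nu)=\inf_{\eta\in\mathcal P_L}\Big\{\tfrac12W_2^2(\nu,\eta)+K^{-1}\mathrm{Ent}(\eta)\Big\}.$$

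**Lemma 9.** $\Psi(\nu)\le\mathrm{Ent}(\nu)/(\rho+K)$.

*Proof.* We use the argument of Otto and Villani [14]. Let $\eta_s$ be the evolution of $\nu$ under the diffusion with generator $\Delta-\nabla U\cdot\nabla$. It stays in $\mathcal P_L$. Its entropy is continuous, with derivative equal to minus the Fisher information, and its $W_2$ speed is at most the square root of that information [14, 21].

By Assumption 2, the entropy tends to zero and the speed is at most $-\sqrt{2/\rho}\,\frac d{ds}\sqrt{\mathrm{Ent}(\eta_s)}$. Choose $s$ with $\mathrm{Ent}(\eta_s)=\theta^2\mathrm{Ent}(\nu)$, where $\theta=K/(\rho+K)$. Then
$$\Psi(\nu)\le\Big(\frac{(1-\theta)^2}\rho+\frac{\theta^2}K\Big)\mathrm{Ent}(\nu)=\frac{\mathrm{Ent}(\nu)}{\rho+K}.\qquad∎$$

For $\nu\in\mathcal P_L$, let $\nu_t$ be the position law at time $t$ of the flow started from $\nu(dx)\psi_x(dv)$. Then $\nu_t\in\mathcal P_L$ and $\mathrm{Ent}(\nu_t)\le\mathrm{Ent}(\nu)$. Reversing the velocity shows that $\nu_{-t}=\nu_t$. Define
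$$\mathcal F=(1+2b)\,\mathrm{Ent}+(\lambda^2-K)_+\Psi .$$
By Lemma 9, $0\le\mathcal F\le\frac\rho{\rho+K}\,\Theta\,\mathrm{Ent}$.

**Lemma 10.** *If $T$ is exponential with rate $\lambda$, then*
$$\mathbb E\,\mathcal F(\nu_T)\le\mathcal F(\nu)-\frac\rho{\rho+K}\mathrm{Ent}(\nu)+\delta .$$

*Proof.* Suppose first that $\lambda^2\ge K$. Apply Proposition 8 with $\alpha=\lambda$, add $(\lambda^2-K)\mathrm{Ent}(\eta)/K$ to both sides, and take the infimum over $\eta$. This gives
$$\mathbb E\,\mathcal F(\nu_T)\le2b\,\mathrm{Ent}(\nu)+\lambda^2\Psi(\nu)+\delta=\mathcal F(\nu)-\mathrm{Ent}(\nu)+K\Psi(\nu)+\delta,$$
and Lemma 9 finishes this case.

Now suppose that $\lambda^2<K$, and put $\alpha=\sqrt K$. Apply Proposition 8 to the phase space law at an arbitrary time $s$, whose entropy is $\mathrm{Ent}(\nu)$. Taking the infimum over $\eta$ gives
$$(1+2b)\int\mathrm{Ent}(\nu_{s+t})\,k_\alpha(t)\,dt\le2b\,\mathrm{Ent}(\nu)+K\Psi(\nu_s)+\delta\le\Big(2b+\frac K{\rho+K}\Big)\mathrm{Ent}(\nu)+\delta .$$
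Comparing Fourier transforms shows that
$$k_\lambda=\frac{\lambda^2}{\alpha^2}\,k_\alpha+\Big(1-\frac{\lambda^2}{\alpha^2}\Big)\,k_\lambda*k_\alpha .$$
So $k_\lambda$ is a mixture of translates of $k_\alpha$, and averaging over $s$ proves the claim. ∎

Let $\nu^{(j)}$ be the law of $X_j$ conditional on $T_1,\dots,T_j$, and put $E_j=\mathbb E\,\mathrm{Ent}(\nu^{(j)})$. The sequence $E_j$ is non-increasing, and $\mathrm{Ent}(\nu P^j)\le E_j$ by convexity. Summing Lemma 10 gives
$$\sum_{j=i}^{i+n-1}E_j\le\Theta E_i+n(1+K/\rho)\,\delta.\tag{11}$$
Letting $K\downarrow0$ with $D$ fixed shows that (11) also holds for $K=0$.

*Proof of Theorem 2.* By truncation and lower semicontinuity of entropy, it suffices to treat bounded initial densities. We are in Case I, so $\delta=0$.

We use a standard integral criterion [23]: if $F\ge0$ is non-increasing and $\int_s^\infty F\le\tau F(s)$ for all $s\ge0$, then $F(t)\le e^{1-t/\tau}F(0)$. Indeed, Gronwall's lemma gives $\int_s^\infty F\le\tau F(0)e^{-s/\tau}$, and $\tau F(t)\le\int_{t-\tau}^\infty F$ for $t\ge\tau$.

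By (11), the criterion applies to $F(t)=E_{\lfloor t\rfloor}$ with $\tau=\Theta$. This proves the first assertion.

For the second, condition on all refreshment times. The conditional phase space entropy is constant along each trajectory, and it is independent of that trajectory's duration. It equals $\mathrm{Ent}(\mu_0)$ on the first trajectory and is at most $\mathrm{Ent}(\mu_0)$ on the second. Convexity and (11), applied from the second trajectory on, give
$$\int_0^\infty\mathrm{Ent}(\mu_t)\,dt\le\frac{1+\Theta}\lambda\,\mathrm{Ent}(\mu_0).$$
By the Markov property, the same bound holds from every starting time. The function $t\mapsto\mathrm{Ent}(\mu_t)$ is non-increasing, so the criterion applies again. ∎

*Proof of Theorem 5.* We are in Case II, and the choice of $D$ gives $(1+K/\rho)\delta\le\varepsilon/4$. For $n_0=\lceil2\Theta\rceil$, inequality (11) and monotonicity give $E_{i+n_0}\le E_i/2+\varepsilon/4$. Since $E_0\le L$, we obtain $E_{jn_0}\le2^{-j}L+\varepsilon/2$. ∎

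## Appendix D Starting from a point

### D.1 Proof of Theorem 4

Rescale so that $\Lambda_0=1$. Then $\Lambda_1\ge1$, and the diameter is less than $4$ by Myers' theorem. Theorem 2 applies with $\kappa=K=0$, $\rho=d-1$ and $\Theta=4$.

Fix $n\ge1$ and put $r=\exp(-4\sqrt{\Lambda_1}\,n^3)$. Let $X_0=x$, and let $X_0'$ have the uniform law $\nu$ on $B(x,r)$. Run both chains with the same durations, matching the velocities by parallel transport along a measurably chosen minimizing geodesic.

Along a geodesic of speed $|V|$, a Jacobi field with zero initial derivative grows in time $T$ by a factor of at most $e^{\sqrt{\Lambda_1}|V|T}$. Hence
$$\mathsf d(X_n,X_n')\le r\exp\Big(\sqrt{\Lambda_1}\sum_{j\le n}T_j|V_j|\Big).$$
Outside an event of probability at most $2ne^{-n}$, we have $T_j\le n/\lambda$ and $|V_j|\le\sqrt d+\sqrt{2n}$ for all $j\le n$. The sum is then at most $3n^3$. Therefore
$$W_2^2(\delta_xP^n,\nu P^n)\le e^{-2n}+32ne^{-n}.$$

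The Bishop–Gromov inequality gives $\mathrm{Ent}(\nu)\le d\log(4/r)\le6d\sqrt{\Lambda_1}\,n^3$. By Talagrand's inequality $W_2^2(\cdot,\pi)\le2\,\mathrm{Ent}/\rho$ [14] and Theorem 2,
$$W_2^2(\nu P^n,\pi)\le24\sqrt{\Lambda_1}\,n^3e^{1-n/4}.$$
The triangle inequality completes the proof. ∎

### D.2 Time spent near conjugate points

The next lemma is a quantitative form of the classical winding argument for the Maslov index.

**Lemma 11.** *Let $\omega\ge1$, and let $M(t)$ be continuous and symmetric with $\|M(t)\|\le1$. Suppose that the $d\times d$ matrices $A,B$ solve*
$$A'=\omega B,\qquad B'=-\omega MA,\qquad A(0)=0,\quad B(0)=I/\omega.$$
*For $\beta\in(0,1]$ and $t_1>0$, the least singular value of $A(t)$ is at least $\beta e^{-\omega t_1}/(2\omega)$ for all $t\in[0,t_1]$ outside a set of measure at most $4\beta d(t_1+1)$.*

*Proof.* The matrix $A^TB-B^TA$ is constant, hence zero. For a unit vector $\xi$, Gronwall's lemma gives
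$$\omega^{-2}e^{-2\omega t}\le|A\xi|^2+|B\xi|^2\le\omega^{-2}e^{2\omega t}.\tag{12}$$

The polynomial $z\mapsto\det(A+zB)$ has no non-real root. Indeed, suppose that $(A+zB)\xi=0$ with $\operatorname{Im}z\ne0$. Multiplying by $\xi^*B^T$ and taking imaginary parts gives $B\xi=0$. Then $A\xi=0$, and $\xi=0$ by (12).

Choose a continuous argument $\vartheta(t,y)$ of $\det(A(t)+iyB(t))$ for $y>0$. It is constant in $y$ at $t=0$. Each real root contributes less than a right angle as $y$ varies, so
$$|\vartheta(t_1,\beta)-\vartheta(t_1,1)|\le2d.$$

Put $\Gamma_y=(A+iyB)^*(A+iyB)=A^TA+y^2B^TB$. Differentiating the logarithm of the determinant gives
$$-\partial_t\vartheta(t,y)=\omega y\operatorname{tr}\big(\Gamma_y^{-1}(B^TB+A^TMA)\big).$$
Here $|\operatorname{tr}(\Gamma_y^{-1}A^TMA)|\le d$ and $|\partial_t\vartheta(t,1)|\le\omega d$. Integrating at $y=\beta$ therefore yields
$$\omega\beta\int_0^{t_1}\operatorname{tr}(\Gamma_\beta^{-1}B^TB)\,dt\le2d(\omega t_1+1).$$

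The integrand is non-negative. It is at least $1/(2\beta^2)$ whenever $|A\xi|\le\beta|B\xi|$ for some $\xi\ne0$. Such times consequently have measure at most $4\beta d(t_1+1)$. At all other times, (12) gives the stated lower bound. ∎

### D.3 Proof of Theorem 3

Rescale length and time so that $\ell=1$. This leaves $P$, $\Theta$ and $N$ unchanged. Fix $x$, and let $F_t(v)$ be the position component of $\Phi_t(x,v)$. Set
$$r_1=\sqrt{8d/\varepsilon},\qquad t_1=\frac8{\lambda\varepsilon},\qquad\omega^2=(r_1+1)^2+2D+1,$$
$$\beta=\frac{\varepsilon}{16d\lambda(t_1+1)},\qquad\sigma=\frac{\beta e^{-\omega t_1}}{2\omega},\qquad H=9e^{2\omega t_1},\qquad r_0=\frac{\sigma^2}{16H^2}.$$

**Step 1: a good event.** The oscillation of $U$ is at most $D$. By conservation of energy, a trajectory with $|v|\le r_1+1$ has squared speed at most $\omega^2-1$. The field $J=DF_t(v)\xi$ solves
$$\nabla_t^2J+R(J,\dot x)\dot x+\nabla_J\nabla U=0,\qquad J(0)=0,\quad\nabla_tJ(0)=\xi.\tag{13}$$
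So Lemma 11 applies to $A=DF_t(v)$, written in a parallel frame.

Call $(t,v)$ *good* if $t\le t_1$, $|v|\le r_1$, and $DF_t(v)$ has least singular value at least $\sigma$. By Markov's inequality and Lemma 11, the pair $(T_1,V_1)$ fails to be good with probability at most
$$\varepsilon/8+\varepsilon/8+4\lambda\beta d(t_1+1)=\varepsilon/2.$$

**Step 2: good preimages are separated.** Let $(t,v)$ be good and let $|\xi|=1$. Consider the trajectories with initial velocities $v+s\xi$ for $0\le s\le1$. Write $J=\partial_sx$, $\dot J=\nabla_tJ$ and $Y=\nabla_sJ$. Differentiating (13) in $s$ gives
$$\nabla_t^2Y+R(Y,\dot x)\dot x+\nabla_Y\nabla U=-\mathcal E,\qquad Y(0)=\nabla_tY(0)=0,$$
where
$$\begin{aligned}\mathcal E={}&(\nabla_{\dot x}R)(J,\dot x)J+(\nabla_JR)(J,\dot x)\dot x+R(\dot J,\dot x)J+R(J,\dot J)\dot x\\&+3R(J,\dot x)\dot J-R(J,\nabla U)J+\nabla^2_{J,J}\nabla U.\end{aligned}$$
At time $\tau$, (12) gives $|J|\le e^{\omega\tau}/\omega$ and $|\dot J|\le e^{\omega\tau}$, so $|\mathcal E|\le9e^{2\omega\tau}$. Duhamel's formula then gives $|Y|\le H$ up to time $t_1$.

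The curve $\zeta(s)=F_t(v+s\xi)$ therefore satisfies $|\zeta'|\le H$, $|\nabla_s\zeta'|\le H$ and $|\zeta'(0)|\ge\sigma$. For $s\le r_0$ it follows that
$$|\zeta'(s)|\ge\sigma/2,\qquad\mathsf d(\zeta(0),\zeta(s))\le Hr_0<1.$$
Within distance $1$, the Hessian of $\mathsf d(\zeta(0),\cdot)^2/2$ is at least $\cot1>1/2$, by Hessian comparison. Thus $q(s)=\mathsf d(\zeta(0),\zeta(s))^2/2$ satisfies
$$q(0)=q'(0)=0,\qquad q''\ge\sigma^2/8-H^2r_0>0 .$$
Hence $F_t(v')\ne F_t(v)$ whenever $0<|v'-v|\le r_0$.

**Step 3: a density bound.** For fixed $t$, Step 2 and a packing argument show that each point has at most $(1+2r_1/r_0)^d$ good preimages under $F_t$. At each of them, the Jacobian is at least $\sigma^d$ and the Gaussian density is at most $1$.

Let $\nu$ be the law of $X_1$ conditional on the good event. The area formula gives
$$\frac{d\nu}{d\pi}\le2\,(1+2r_1/r_0)^d\,\sigma^{-d}\,e^D\,\mathrm{vol}(\mathcal M).$$
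Volume comparison gives $\mathrm{vol}(\mathcal M)\le Ce^{dD}$. The quantities $d$, $D$, $r_1$, $t_1$, $\omega$ and $1/\beta$ are bounded by fixed powers of $N/\varepsilon$. Taking logarithms, we conclude that $\mathrm{Ent}(\nu)\le(N/\varepsilon)^C$.

Theorem 2 and Pinsker's inequality now give
$$\|\delta_xP^{n+1}-\pi\|_{\rm TV}\le\frac\varepsilon2+\Big(\tfrac12(N/\varepsilon)^C\,e^{1-n/\Theta}\Big)^{1/2}.$$
Since $\Theta\ge3$ and $N\ge3$, this proves the theorem. ∎

## Appendix E Proof of Proposition 6

**The metric.** Write points of $S^d$ as $(\sin r\,e^{i\theta},\cos r\,y)$, where $y\in S^{d-2}$ and $\sin r,\cos r\ge0$. Put $s=\sin r$ and
$$g=dr^2+a^2\,d\theta^2+\cos^2r\;g_{S^{d-2}},\qquad a=\frac{\sinh(ps)}p .$$
As a function of $r$, the coefficient $a$ is odd with derivative $1$ at $s=0$, and even about $s=1$. So $g$ is smooth [22].

The curvature operator of a doubly warped product is diagonal in the wedge products of an adapted orthonormal frame [22]. Here its eigenvalue on $e_r\wedge e_\theta$ is
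$$ps\coth(ps)-p^2\cos^2r\ge1-p^2,$$
and every other eigenvalue is $1$ or $ps\coth(ps)\ge1$. Hence
$$\langle R_vw,w\rangle\ge|v\wedge w|^2-p^2\langle v\wedge w,e_r\wedge e_\theta\rangle^2 .$$
The subtracted quadratic form in $w$ has trace at most $p^2|v|^2$. It follows that
$$\sec\ge-p^2,\qquad n_-(v)\le p^2|v|^2,\qquad\mathrm{Ric}\ge d-1-p^2\ge(d-1)/2.$$
Myers' theorem gives $D\le5$. The upper bound on $n_{1/2}$ follows from Theorem 2 with $\rho=(d-1)/2$.

Under $\pi$, the variable $s$ has density proportional to $\sinh(ps)(1-s^2)^{(d-3)/2}$. Since $1\le\sinh(ps)/(ps)\le e^p$,
$$\Big|\log\pi(s\ge z)-\frac{d-1}2\log(1-z^2)\Big|\le p\le\sqrt d\qquad(0\le z<1).\tag{14}$$

**The curvature term.** Along a geodesic, both $|v|$ and $a\langle v,e_\theta\rangle$ are constant. So the $j$th trajectory, whatever its duration, decreases $\log a$ by at most
$$\log\frac{|V_j|}{|\langle V_j,e_\theta\rangle|}.$$
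This variable is non-negative, and its mean is at most $\frac12\log d+1\le\log d$ for large $d$. Since $\frac d{ds}\log a\ge p$, we obtain
$$\mathbb E\big(s(X_0)-s(X_n)\big)_+\le\frac{n\log d}p .$$

Let $\nu$ be $\pi$ conditioned on $\{s\ge0.9\}$. By (14), $\mathrm{Ent}(\nu)\le0.84\,d$ for large $d$. If $n\le p/(100\log d)$, then $s(X_n)\ge0.8$ with probability at least $0.9$. Data processing and (14) give, for large $d$,
$$\mathrm{Ent}(\nu P^n)\ge0.9\log\frac1{\pi(s\ge0.8)}-\log2\ge0.45\,d>\tfrac12\mathrm{Ent}(\nu).$$
Hence $n_{1/2}>p/(100\log d)$.

**The refreshment term.** The function $F=y_1\cos r$ has mean zero and $|\nabla F|\le1$. By (14), for large $d$,
$$\|F\|^2_{L^2(\pi)}=\frac{\mathbb E_\pi(1-s^2)}{d-1}\ge\frac1{2d}.$$
Velocity reversal shows that $P$ is self-adjoint on $L^2(\pi)$. In stationarity,
$$\langle F,(I-P)F\rangle=\tfrac12\mathbb E\big(F(X_1)-F(X_0)\big)^2\le\tfrac12\mathbb E\,T_1^2\int|\nabla F|^2d\pi\le\lambda^{-2}.$$
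The inequality $z^{2n}\ge1-2n(1-z)$ and the spectral theorem give
$$\|P^nF\|^2\ge\|F\|^2-2n/\lambda^2 .$$
On the other hand, apply the definition of $n_{1/2}$ to $(1+tF)\pi$ and let $t\to0$. This gives $\|P^{n_{1/2}}F\|^2\le\frac12\|F\|^2$. Therefore $n_{1/2}\ge\lambda^2/(8d)$, and the two lower bounds together prove the proposition. ∎
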